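# Multi-type random game dynamics: undecidable limits with four actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In turn-by-turn dynamics, agents of random types arrive one at a time, and each plays a pure best response to the empirical distribution of the earlier choices. For affine utilities, Vyas, Das, Kavitha and Roy gave a procedure that lists candidate point limits and screens for cycles. We show that, with four actions, no such procedure can determine the outcome of every game.

We first prove that every rational, polyhedral, piecewise constant field on $\mathbb R^{k-1}$ is, after rescaling, exactly the aggregate best response of a $k$-action game. We then construct four-action games whose random dynamics can iterate any given Collatz-type map, although every action has probability at least $1/8$ at every turn.

Almost sure convergence is therefore $\Pi^0_2$-hard, even with a bounded number of types. If the number of types is unrestricted, it remains undecidable when the probability of convergence is promised to be either $1$ or at most a fixed $\delta>0$. The existence of a stable cycle that crosses the discontinuities transversally is undecidable with four actions and decidable with three. Our games have affine utilities and data in $\mathbb Q(\sqrt2)$, and they are not generic.

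## 1. Introduction

It has been known since Shapley [3] that best responses to accumulated play can cycle. One line of research describes the resulting limits through differential inclusions (DIs) and their internally chain transitive (ICT) sets [2]. Another looks for algorithms. For example, Biggar and Papadimitriou [4] test in polynomial time whether a given periodic sequence of play in a normal-form game is stable.

Vyas, Das, Kavitha and Roy [1] follow both lines for a population with finitely many types, whose members arrive in random order and act once. With two actions and finitely many indifference points, they prove almost sure convergence. For more actions and affine utilities, they compute point attractors by linear programming and screen for cycles with a finite graph. They also give sufficient conditions for a cycle to exist.

The state is the aggregate distribution of actions, so its dimension does not grow with the number of types. Random arrivals might also be expected to erase any fine structure of the DI. One could therefore hope for a complete procedure, at least when there are few actions. We show that this fails with four. For games with affine utilities and data in $\mathbb Q(\sqrt2)$, we establish the following.

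- Every rational polyhedral field on $\mathbb R^{k-1}$ is realized exactly, after rescaling, by a game with $k$ actions (Theorem 1).
- Every Collatz-type map has a four-action game whose dynamics almost surely either converge or execute an infinite orbit of the map. Each infinite orbit is executed with positive probability (Theorem 2).
- With four actions and boundedly many types, almost sure convergence to a classical attractor is $\Pi^0_2$-complete. It is thus strictly harder than the halting problem. With arbitrarily many types, convergence with probability $1$ cannot be distinguished from convergence with probability at most $\delta$ (Theorem 3).
- Four is the least number of actions for which the existence of a stable crossing cycle is undecidable (Theorems 3 and 4).
- One particular four-action game converges almost surely if and only if the $3x+1$ conjecture is true (Section 5.3).

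Undecidability is well known for deterministic dynamics. Asarin, Maler and Pnueli [5] showed that reachability for piecewise constant derivatives is decidable in the plane and undecidable in dimension three. Andrade, Frongillo and Piliouras [6] embedded a universal machine in replicator dynamics. Gamarnik [8] treated constrained random walks, with deterministic counters and a dimension that grows with the machine.

The closest work is by Hirota [7]. It proves that basin probabilities of replicator dynamics are noncomputable in $32\times32$ games, and in $3\times m$ games with $m$ large. Three devices used below also appear there: counters stored as exponentially small displacements, a geometrically growing clock that makes relative errors summable, and a preparation phase that yields probability $1-\delta$.

In [7] only the initial point is random. Here every turn is random, and the state space has dimension three. The noise can place the machine in any configuration at any time, so we must classify almost all sample paths. This is what leads to $\Pi^0_2$-hardness.

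The arithmetic encodings come from Conway [9] and Minsky [10]. The $\Pi^0_2$-completeness of the generalized Collatz problem is due to Kurtz and Simon [11]; see [12] for restricted versions. Theorem 1 uses the Heaviside relations of Varchenko and Gelfand [13]. Our escape argument is in the spirit of Pemantle [14].

## 2. The population game and its turn-by-turn dynamics

We use the model of [1] in reduced coordinates. There are $k$ actions, and $d=k-1$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$ and put $e_k=0$. Their convex hull is the simplex $\mathcal D$, with barycentre $\bar e$.

An *affine game* has finitely many types $\theta$ with shares $\alpha_\theta$. Each type has pairwise distinct affine utilities $u_\theta(a,\cdot)$, $1\le a\le k$, which we regard as functions on $\mathbb R^d$. All shares and coefficients lie in $\mathbb Q(\sqrt2)$, where exact arithmetic and comparison are computable.

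At turn $t+1$ a type is drawn independently according to $\alpha$. It plays the smallest maximizer $A(t+1)$ of its utility at $W(t)$, and
$$W(t+1)=W(t)+\frac{e_{A(t+1)}-W(t)}{t+1},\qquad t\ge0. \tag{1}$$
The initial point $W(0)\in\mathcal D$ is rational and affects only the first action.

Write $b(w)=\mathrm E[e_{A(t+1)}\mid W(t)=w]$. The *borders* are the hyperplanes on which two utilities of one type agree, and $\mathcal H$ is their union. On each component $\mathcal R_j$ of its complement, $b$ equals a constant *target* $b_j$. The Filippov DI is
$$\dot w\in\operatorname{co}\{b_j-w:\ w\in\overline{\mathcal R}_j\}. \tag{2}$$
A target with $b_j\in\mathcal R_j$ is a *classical attractor*.

**Definition 1 [Crossing cycle].** A non-constant periodic solution of (2) is a *crossing cycle* if, near each of its points $w$ and off $\mathcal H$, one of the following holds:

- $b$ is constant;
- $b$ takes one value on each side of a hyperplane $\{\ell=0\}$ through $w$, and $\ell>0$ at both values.

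The cycle is *stable* if the derivative of its return map has spectral radius below one.

Solutions are unique near a crossing cycle, and the cycle is an ICT set. The cycles of [1, Theorem 4] are crossing cycles. Definition 1 additionally ignores borders across which the aggregate target does not change.

**Assumptions:** The games built below have continuous utilities, planar borders and no target on a border, in line with G.1–G.3 of [1]. We do not impose G.4, which allows only finitely many points to lie on two borders. It fails in every four-action affine game in which two different borders meet inside $\mathcal D$. The number $\sqrt2$ serves only to prevent ties, so the tie-breaking rule is irrelevant in our games.

## 3. Fields generated by a multi-type population

A *polyhedral field* $F$ on $\mathbb R^d$ consists of finitely many rational hyperplanes and a value in $\mathbb Q^d$ on each open chamber that they cut out. A type is *stubborn* if its utilities are constant. The following result is proved in Appendix A.

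**Theorem 1 [Exact realization].** *Let $k\ge2$ and let $F$ be a polyhedral field on $\mathbb R^{k-1}$. For every rational $\varepsilon>0$ below a computable threshold, one can compute a point $c$ with $|c-\bar e|\le\varepsilon$ and a $k$-action affine game with these properties.*

1. *We have $b(w)=c+\varepsilon F((w-c)/\varepsilon)$ off finitely many hyperplanes. These include the borders and the rescaled hyperplanes of $F$, and they contain no rational point.*
2. *Each action is played by a stubborn type of share at least $1/(2k)$. The other types have total share $O(\varepsilon)$.*
3. *The number of types is bounded in terms of $k$ and the number of hyperplanes of $F$.*
4. *If no value of $F$ lies on a hyperplane of $F$, then no target lies on a border.*

In the coordinate $x=(w-c)/\varepsilon$, the DI (2) is exactly the Filippov DI of $\dot x=F(x)-x$. We may therefore design a field first and obtain the population afterwards.

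## 4. Asymptotic analysis of a family of four-action games

A *Collatz-type map* is given by a modulus $m\ge1$, a set $S\subset\{0,\dots,m-1\}$, and integers $a_r\ge1$ and $\beta_r\ge-1$ for $r\in S$. It acts on the nonnegative integers by
$$g(mj+r)=a_rj+\beta_r .$$
It is undefined if $r\notin S$ or if the value is $-1$. An orbit is *infinite* if all iterates are defined, so periodic orbits count as infinite.

We represent $g$ by a planar map, then by a polyhedral field on $\mathbb R^3$, and finally by the process (1). The proofs are in Appendices B and C.

### 4.1 A planar map

Take one horizontal strip $\{(p,q):|q-10j|<5\}$ for each label in $S\cup\{*,\circ\}$, with distinct integers $j$. We call these strips *sheets*, with *local coordinates* $(p,q-10j)$.

Let $J=[1/2,2]$ and $I=[7/8,9/8]$, and let $\psi$ be the increasing affine map of $J$ onto $I$. For $r\in S\cup\{\circ\}$, choose increasing rational affine maps $\chi_r$ sending $J$ onto pairwise disjoint subintervals of $I$. Put $\beta_\circ=0$. Define $f$ in local coordinates by the following rules.

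| Rule | From sheet | Rectangle | To sheet | Image of $(p,q)$ |
|---|---|---|---|---|
| $\mathsf D$ | $*$ | $16^{-m}[-2,2]\times[-2,2]$ | $*$ | $(16^mp,\ q/16)$ |
| $\mathsf D_r$, $r\in S$ | $*$ | $16^{-r}J\times[-2,2]$ | $r$ | $(\psi(16^rp),\ q)$ |
| $\mathsf M_r$, $r\in S$ | $r$ | $[-2,2]\times[-1/8,1/8]$ | $r$ | $(16^{-a_r}p,\ 16q)$ |
| $\mathsf E_r$, $r\in S\cup\{\circ\}$ | $r$ | $[-2,2]\times J$ | $*$ | $(16^{-\beta_r}p,\ \chi_r(q))$ |

In the first two rectangles, the power of $16$ scales only the $p$-interval. The rectangles $\Omega_i$ are at distance at least $6\cdot16^{-m}$ from one another, and their images are pairwise disjoint.

Let $\Omega=\bigcup_i\Omega_i$, and let $\Omega^+$ be its closed $16^{-m}$-neighbourhood. Extend $f$ to $\Omega^+$ by the same formulas. Let $\mu(y)$ be the smaller absolute value of the two local coordinates of $y$, and put
$$\kappa=\tfrac12\,16^{-\max\{1,\,a_r,\,\beta_r\,:\,r\in S\}},\qquad K=48/\kappa^2 .$$

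A *faithful run* is a finite or infinite sequence $(y_j)$ in $\Omega^+$ with the following property. The point $y_{j+1}$ lies on the sheet of $f(y_j)$ and is obtained from it by multiplying each local coordinate by a factor in $[1-\eta_j,1+\eta_j]$, where $\sum_j\eta_j\le1/20$.

A point with local coordinates $(16^{-i}\sigma,16^{-j}\tau)$, where $i,j\in\mathbb Z$ and $\sigma,\tau\in[3/4,5/4]$, is *regular*. Its *exponents* are $(i,j)$ and its *mantissas* are $(\sigma,\tau)$. A *code* of $n$ is a point of sheet $*$ or $\circ$ with exponents $(n,0)$ and mantissas in $I$.

To $n=mj+r$ we associate the word $\mathsf D^j\mathsf D_r\mathsf M_r^j\mathsf E_r$. A run *follows the orbit of $n$* if it starts with exponents $(n,0)$ and, after a possible initial $\mathsf E_\circ$, applies the words of $n,g(n),g^2(n),\dots$ in turn.

**Lemma 1.**

1. *On $\Omega^+$ we have $\mu\le3$ and $\mu\circ f\ge2\kappa\mu$.*
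2. *Suppose the orbit of $n$ is infinite. A faithful run from a code of $n$ follows that orbit as long as it lasts, and each of its points $y$ satisfies $y,f(y),f^2(y)\in\Omega$.*
3. *An infinite faithful run either eventually repeats $\mathsf D$ or a single $\mathsf M_r$, or eventually follows an infinite orbit. The first alternative is impossible if $\mu>0$ along the run.*

### 4.2 A polyhedral field

**Lemma 2 [Disjoint tubes].** *Let $\Omega_i$ be finitely many disjoint closed axis-parallel rational rectangles. Let $h_i$ be rational affine maps with positive diagonal linear parts and disjoint images $h_i(\Omega_i)$. One can compute:*

- *walls $\ell_0=z,\ \ell_1=z-1,\ \dots,\ \ell_{17}=z-H$, each equal to $z$, $z-p$ or $z-q$ minus a rational constant;*
- *vectors $v_{il}\in\mathbb Q^2$ with both entries below $1$, and with $v_{i1}=0$.*

*These have the following property. Start at $(y,0)$ with $y\in\Omega_i$, and move with velocity $(v_{il},1)$ from $\{\ell_{l-1}=0\}$ to $\{\ell_l=0\}$, for $l=1,\dots,17$. Every segment takes positive time, the broken line ends at $(h_i(y),H)$, and distinct broken lines are disjoint.*

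Fix an integer $n_0\ge0$ and an integer $L\ge1$. All choices below are rational.

**Step 1: closing the tubes.** Apply Lemma 2 to the branches of $Kf$, written in global coordinates. Embed $(p,q,z)$ as $(p,q,z,1)$ in $\mathbb R^4$, with coordinates $(P,Q,Z,R)$. The velocities become $(v_{il},1,0)$ and the walls become linear forms.

Take $0<h<H$. Continue every broken line by the two vectors
$$V'=(0,\gamma,-H-h,-2),\qquad V''=(0,-\gamma,h,K+1).$$
The line from $(y,0,1)$ now ends at $K(f(y),0,1)$.

The two new walls are $hR-Z$ and $Z$. Both $Z-HR$ and $hR-Z$ are positive at $V'$, and both $hR-Z$ and $Z$ are positive at $V''$. Hence every wall is positive at the velocities on both sides of it.

**Step 2: time.** Put $T=\xi Q+Z+\Lambda R$. Choose $\xi>0$ so small that $T$ is positive at every $(v_{il},1,0)$. Choose $\Lambda$ so large that $T(V'+V'')=\Lambda(K-1)-H>0$ and
$$\tfrac23\Lambda\le T(y,z,1)\le\tfrac43\Lambda\qquad\text{for $y$ on a sheet and }0\le z\le1. \tag{3}$$
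Choose $\gamma$ so that $T(V')$ and $T(V'')$ are both positive. After a slight change of $h$, no wall vanishes at any velocity.

Project onto the three-dimensional affine space $\{T=1\}$ by $Y\mapsto Y/T(Y)$. A segment with velocity $V$, parametrized by $\log T$, becomes a solution of $\dot x=b-x$ with target $b=V/T(V)$. The lines from $\Omega_i$ sweep out a *tube* made of $19$ *pieces*, each a convex polytope with six facets.

In the $(R,Z)$-plane, every line traces the arc
$$(1,0)\to(1,H)\to(-1,-h)\to(K,0).$$
This arc meets each ray from the origin once, except that its two ends lie on the same ray. So two pieces can meet only if they are consecutive in a tube, or if one is a last piece and the other a first piece.

**Step 3: the feed.** Let $y^\circ$ be the point $(16^{-n_0},1)$ of sheet $\circ$, and let $x^\circ$ be the projection of $(y^\circ,0,1)$. The half-line from $x^\circ$ in the $P$-direction meets only the first piece of the tube of $\mathsf E_\circ$, which lies in $\{Z\ge0\}$. Tilt this half-line slightly into $\{Z<0\}$. It then meets the pieces only at $x^\circ$.

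Choose the tilt, and a point $b_\circ$ on the opposite half-line, so that $b_\circ$ lies on no wall. Note that $Z(b_\circ)>0$.

Choose affine coordinates $x=(x_1,x_2,x_3)$ in which the tilted half-line runs along the $x_1$-axis towards $+\infty$, and all pieces and targets lie in $\{x_1<-2\}$. From now on we write points of $\mathbb R^4$ as $(Tx,T)$. Affine functions of $x$ are identified with linear forms on $\mathbb R^4$.

Add the segment from $0$ to $x^\circ$ as a further piece, the *feed*. It has target $b_\circ$, entrance wall $-x_1$ and exit wall $Z$.

**Step 4: cells.** Place each piece in the interior of a slightly larger six-facet polytope whose facet planes contain no target. Cut this polytope down to $\{\ell^-\ge0\ge\ell^+\}$, where $\ell^-$ and $\ell^+$ are the entrance and exit walls of the piece. The result is a *cell* $C$, on which we let $F$ equal the target $b_C$ of the piece. We have $\ell_C^\pm(b_C)>0$.

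Take the enlargements so small that the following hold.

- Cells meet only if their pieces do. The exit wall of one is then the entrance wall of the other. We call the former a *predecessor* and the latter a *successor*.
- Only the feed cell meets $\{x_1\ge-1\}$.
- On the first cell of tube $i$ we have $R>0$, and the *reading* $y=(P/R,Q/R)$ is within $16^{-m}$ of $\Omega_i$.

**Step 5: traps and ramp.** The walls and facet planes cut $\{x_1<0\}$ into open chambers. Those not contained in a cell are *traps*. On each trap, let $F$ equal some point of that trap.

On the *ramp* $\{x_1>0\}$, put $F(x)=(\varphi(x_1),0,0)$. On $(0,1)$, let $\varphi$ be the first coordinate of $b_\circ$. On $(j,j+1)$ for $1\le j<L$, and on $(j,\infty)$ for $j=L$, let it be a constant in $(j-2,j-1)$. We count the slab $0<x_1<1$ as a predecessor of the feed cell.

The axis lies in none of the planes, because $b_\circ$ does not. So the ramp values can be chosen off all the planes. Then no value of $F$ lies on a plane of $F$. Moreover, for some $C_0$ independent of $L$,
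$$\min(v,L)-C_0\le\varphi(v)\le v-1,\qquad F_1\ge-C_0,\qquad |(F_2,F_3)|\le C_0. \tag{4}$$

### 4.3 The random dynamics

Apply Theorem 1 to $F$, with $\varepsilon<1$ so small that the rescaled cells lie inside $\mathcal D$. Use the clock $s=\varepsilon^2t$, $t\ge1$, and put
$$x(s)=\frac{W(t)-c}{\varepsilon},\qquad Y(s)=(s\,x(s),\,s).$$
The point $x(s)$ never lies on a plane of $F$. One turn adds $(\varepsilon(e_A-c),\varepsilon^2)$ to $Y$ and moves $x$ by at most $2\varepsilon/s$. Thus
$$Y(s')-Y(s)=\varepsilon^2\sum_{s\le u<s'}\bigl(F(x(u)),1\bigr)+\bigl(M(s')-M(s),0\bigr). \tag{5}$$
Here $M$ is a martingale with $M(\varepsilon^2)=0$. Its increments have norm at most $2\varepsilon$ and conditional second moment at most $\varepsilon^2$.

*The constants $B,B_1,K_1,\eta$ below are computable from the cells and their targets, and do not depend on $L$ or $\varepsilon$.* Put
$$\Delta(s)=\varepsilon+\max_{s\le u\le K_1s}|M(u)-M(s)|.$$
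Doob's inequality gives, also at stopping times,
$$\mathrm P\bigl(\Delta(s)>\lambda\sqrt s\mid\mathcal F_s\bigr)\le B/\lambda^2. \tag{6}$$

Suppose $x(s)$ lies in a cell $C$. Wait until $x$ enters a trap or a successor of $C$. If it enters a successor that is not a first cell, repeat. This is a *lap*, and $s^+$ denotes its end.

Put $V_C=(b_C,1)$, and let $\pi_C$ be the linear projection along $V_C$ onto $\{\ell_C^+=0\}$. The *ideal line* from $Y(s)$ has vertices $Y(s),\ \pi_CY(s),\ \pi_{C'}\pi_CY(s),\dots$, where $C,C',\dots$ are the remaining cells of the tube. For the feed it is a single segment.

**Lemma 3 [One lap].** *Suppose $x(s)$ lies in a cell and $\Delta(s)\le\eta s$. Then $s^+\le K_1s$, and $Y$ stays within $B\Delta(s)$ of the ideal line during the lap.*

*If the lap does not end in a trap, then $Y$ passes within $B\Delta(s)$ of every point of that line and ends within $B\Delta(s)$ of its endpoint. If such a lap starts in a first cell, its readings satisfy*
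$$|y(s^+)-f(y(s))|\le B\Delta(s)/s,\qquad s^+\ge Ks/3. \tag{7}$$

Given a time $s_0$ at which $x$ is in a first cell, put $s_{j+1}=s_j^+$ and $y_j=y(s_j)$. Stop the sequence if a trap is entered.

**Lemma 4 [The noise stays below the counters].** *Let $s_0$ be a stopping time as above. Suppose $\lambda\ge1$ and $\mu(y_0)\sqrt{s_0}\ge B_1\lambda$. With conditional probability at least $1-B_1/\lambda^2$, all these laps end,*
$$\Delta(s_j)/s_j\le2^{-j}\lambda/\sqrt{s_0},$$
*and $(y_j)$ is a faithful run with $\mu(y_j)>0$.*

**Lemma 5 [Late arrival at the feed].** *For all $\rho,\delta,s_*>0$ there is an $L$ with the following property. For all small enough $\varepsilon$ and any first action, with probability greater than $1-\delta$ there is a time $s\ge s_*$ at which $x_1(s)<0$ and $|x(s)|\le\rho$.*

We say that $W$ *executes* an infinite orbit of $g$ if, for some $s_0$, all subsequent laps end outside the traps and their readings form a faithful run following that orbit.

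**Theorem 2 [Simulation].** *From a Collatz-type map $g$ one can compute a four-action affine game in which every action always has probability at least $1/8$. The number of types is bounded in terms of $m$ alone. For every $W(0)$:*

1. *Almost surely, either $W(t)$ converges to a classical attractor, or it executes an infinite orbit of $g$ and does not converge.*
2. *Every infinite orbit is executed with positive probability.*
3. *The stable crossing cycles correspond bijectively to the cycles of $g$. Almost surely, if the executed orbit ends in a cycle, then the limit set of $W$ is the corresponding crossing cycle.*

*Given also $n_0$ and a rational $\delta>0$, one can compute such a game, without the bound on the number of types, for which in addition:*

4. *If the orbit of $n_0$ is infinite, it is executed with probability at least $1-\delta$.*

## 5. Limits of any methodology for deriving the outcomes

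The proofs for this section are in Appendix D.

### 5.1 Games with four actions

Recall that a property is in $\Pi^0_2$ if it has the form $\forall i\,\exists j$ followed by a decidable predicate.

**Theorem 3 [Undecidability].**

1. *There is an absolute constant $n^*$ such that, for four-action affine games with at most $n^*$ types:*
   - *almost sure convergence to a classical attractor is $\Pi^0_2$-complete;*
   - *almost sure convergence is $\Pi^0_2$-hard;*
   - *the existence of a stable crossing cycle is undecidable.*

2. *Fix a rational $\delta\in(0,1)$ and allow any finite number of types. Almost sure convergence remains undecidable under the promise that the probability of convergence is either $1$ or at most $\delta$. Moreover, no algorithm that always halts separates the following two classes of four-action games.*
   - *(A) There is no stable crossing cycle, and $W(t)$ converges almost surely to a classical attractor.*
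   - *(B) With probability at least $1-\delta$, the limit set of $W$ is one fixed stable crossing cycle.*

**Remarks:** The point $(0,0)$ of sheet $*$ gives an unstable crossing cycle in every game of Theorem 2. Finding a cyclic ICT set therefore does not settle whether the process cycles.

Also, $\varepsilon$ can be taken arbitrarily small. The theorem thus persists when all but an arbitrarily small share of the agents are stubborn.

### 5.2 Games with three actions

The Jordan curve argument used for planar systems in [5] shows that the statement about cycles is sharp.

**Theorem 4 [Three actions].** *For affine games with at most three actions and any finite number of types, the existence of a stable crossing cycle is decidable. In particular, (A) and (B) can then be separated.*

### 5.3 A game for the $3x+1$ problem

Take $m=2$, $g(2j)=j-1$ and $g(2j+1)=3j+3$. In the variable $N=n+2$, this map sends even $N$ to $N/2$ and odd $N$ to $(3N+1)/2$, and it stops on reaching $1$. By Theorem 2, its game converges almost surely if and only if every positive integer eventually reaches $1$. The game has a stable crossing cycle if and only if the $3x+1$ map has a nontrivial cycle on the positive integers.

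## 6. Conclusions

A population with finitely many affine types can produce any polyhedral field. With four actions, random arrivals do not prevent the process from carrying out an unbounded computation. The tests of [1] therefore cannot be improved to a computable necessary and sufficient condition, either for almost sure convergence or for stable crossing cycles.

Our constructions rely on exact coincidences between borders of different types, so they do not address generic games. We have not optimized $n^*$. Theorem 4 concerns crossing cycles only, and we do not settle whether almost sure convergence is decidable with three actions.

## References

[1] R. Vyas, K. Das, V. Kavitha, S. Roy, Multi-type random game dynamics: limits at discontinuities and cyclic limits, arXiv:2602.13032 (2026).

[2] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (2005).

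[3] L. S. Shapley, Some topics in two-person games, in: Advances in Game Theory, Princeton University Press, 1964.

[4] O. Biggar, C. Papadimitriou, Computing stable limit cycles of learning in games, arXiv:2602.11315 (2026).

[5] E. Asarin, O. Maler, A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, Theoret. Comput. Sci. 138 (1995).

[6] G. P. Andrade, R. Frongillo, G. Piliouras, No-regret learning in games is Turing complete, arXiv:2202.11871 (2022).

[7] D. Hirota, When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944 (2026).

[8] D. Gamarnik, Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results, arXiv:math/0204268 (2002).

[9] J. H. Conway, Unpredictable iterations, Proc. Number Theory Conference, Boulder, 1972.

[10] M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

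[11] S. A. Kurtz, J. Simon, The undecidability of the generalized Collatz problem, Proc. TAMC, 2007.

[12] A. M. Ben-Amram, Mortality of iterated piecewise affine functions over the integers: decidability and complexity, Proc. STACS, 2013.

[13] A. N. Varchenko, I. M. Gelfand, Heaviside functions of a configuration of hyperplanes, Funct. Anal. Appl. 21 (1987).

[14] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990).

[15] P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.

[16] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[17] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

## Appendix A. Realization of polyhedral fields

**Proof of Theorem 1.** All identities are understood off finitely many rational hyperplanes.

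*Step 1: reduction to cones.* The coordinates of $F$ are rational combinations of products $\prod_i\mathbf 1\{h_i>0\}$, where the $h_i$ define hyperplanes of $F$.

Suppose the linear parts in one product are dependent. Then some nonempty subfamily satisfies $\sum_i\lambda_ih_i=\text{constant}\le0$, with every $\lambda_i\ne0$. Hence $\prod_i\mathbf 1\{\lambda_ih_i>0\}=0$ over this subfamily. Expand this identity using $\mathbf 1\{-h>0\}=1-\mathbf 1\{h>0\}$. It expresses the product over the subfamily through shorter products.

By induction, only products with independent linear parts remain. Complete each to $d$ independent factors by inserting $1=\mathbf 1\{h>0\}+\mathbf 1\{-h>0\}$.

The vectors $e_a-\bar e$ span $\mathbb R^d$ and sum to zero, so every rational vector is a nonnegative rational combination of them. Therefore
$$F=\sum_j\omega_j\,\frac kd\,(e_{a_j}-\bar e)\,\mathbf 1_{\Gamma_j},\qquad\omega_j>0,$$
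where each $\Gamma_j$ has the form $\{h_1>0,\dots,h_d>0\}$ with independent linear parts. The number of terms is bounded as required in (3).

*Step 2: one cone.* Fix such a cone $\Gamma$ and an action $a$, and put $h_k=0$. For each permutation $\pi$ of the actions with $\pi(k)=a$, introduce a type with utilities
$$u(\pi(i),w)=-h_i((w-c)/\varepsilon).$$
Give these types equal weights.

On $\Gamma$ the smallest of the $h_i$ is $h_k$, so all these types play $a$. Elsewhere their choices are uniform over the other actions, with mean $\bar e_{-a}=(k\bar e-e_a)/d$. The mean action of the group is thus
$$\bar e_{-a}+\frac kd\,(e_a-\bar e)\,\mathbf 1_\Gamma .$$

*Step 3: mixing.* Give group $j$ the share $\varepsilon\omega_j$. For each action $a$, add a stubborn type that prefers $a$ and has distinct constant utilities. Determine its share $\sigma_a$ from
$$\sum_a\sigma_a=1-\varepsilon\sum_j\omega_j,\qquad\sum_a\sigma_ae_a=c-\varepsilon\sum_j\omega_j\bar e_{-a_j}.$$
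If $|c-\bar e|\le\varepsilon$, then $\sigma_a=1/k+O(\varepsilon)$. This proves (2) and the identity in (1).

*Step 4: borders and ties.* The borders are the hyperplanes $\{h_i=h_{i'}\}$ of the groups. For (4), choose the forms added in Step 1 to be nonzero at all values of $F$. Then rescale the forms of each cone by positive rationals, so that $h_1,\dots,h_d,0$ are distinct at every value of $F$.

Finally, take a rational vector $v$ with $|v|\le1/2$ that is parallel to none of the hyperplanes used. Put $c=\bar e+\varepsilon\sqrt2\,v$. For rational $w$, the point
$$\frac{w-c}{\varepsilon}=\frac{w-\bar e}{\varepsilon}-\sqrt2\,v$$
lies on none of these hyperplanes. ∎

## Appendix B. The deterministic construction

**Proof of Lemma 1.** On $\Omega^+$ the local coordinate $q$ satisfies $|q|\le3$. Each rule either multiplies a coordinate by at least $2\kappa$, or replaces it by a value of $\psi$ or $\chi_r$. In the latter case the argument is within $1/16$ of $J$ and the slope is at most $1/6$. The value is then within $1/96$ of $I$, and so exceeds $6\kappa$. This proves (1).

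Any product of error factors along a faithful run lies in $[0.95,1.06]$. Consequently, a coordinate that starts with its mantissa in $I$, or that has once been reset by $\psi$ or $\chi_r$, keeps a mantissa in $[3/4,5/4]$ forever.

The table shows that a regular point of $\Omega^+$ lies in $\Omega$, and that its sheet and exponents determine its rule. Starting on sheet $*$, the exponents evolve as
$$(mj+r,0)\xrightarrow{\mathsf D^j}(r,j)\xrightarrow{\mathsf D_r}(0,j)\xrightarrow{\mathsf M_r^j}(a_rj,0)\xrightarrow{\mathsf E_r}(a_rj+\beta_r,0).$$
No rule is available precisely when $r\notin S$ at the second arrow, or when the final exponent is $-1$. The rule $\mathsf E_\circ$ preserves the exponents $(n,0)$. This proves (2), because continuing a faithful run by exact applications of $f$ adds no error.

For (3), suppose that no rule is eventually repeated forever. The sheets then force the run to use some $\mathsf D_r$, and later $\mathsf E_r$. After that it is regular, on sheet $*$, with exponents $(n,0)$ for some $n\ge0$. By the display it follows the orbit of $n$, which must be infinite.

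Finally, each repetition of $\mathsf D$ multiplies $|p|$ by more than $15$, and each repetition of $\mathsf M_r$ does the same to $|q|$. Neither can continue forever if $\mu>0$. ∎

**Proof of Lemma 2.** Regard $z$ as time, and begin with one vertical layer. We use two operations.

*Translation, in four layers.* We move disjoint rectangles with centres $c_i$ to any disjoint translates with centres $c_i'$. Choose rational points $m_i$ such that, for $i\ne j$, the vector $m_i-m_j$ is parallel to neither $c_i-c_j$ nor $c_i'-c_j'$. Move the centres linearly and simultaneously through
$$c_i\to Nc_i\to Nm_i\to Nc_i'\to c_i'.$$
Two disjoint axis-parallel rectangles are separated in one coordinate, and dilating their centres preserves this. That handles the first and last layers. In the middle layers the centres stay at distance at least a positive constant times $N$, so a large $N$ suffices. Making the layers tall enough puts all velocity entries below $1$.

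*Scaling $p$ by factors $\lambda_i>0$, in two layers.* Suppose the rectangles have disjoint $q$-ranges. Move vertically to the plane $z=z_0+p$, and then with velocity $(1-\lambda_i,0,1)$ to the plane $z=z_1$. Take $z_0$, and then $z_1$, large enough that both durations are positive. The resulting map is
$$p\mapsto\lambda_ip+(1-\lambda_i)(z_1-z_0).$$
At every intermediate height, the position is strictly increasing in the initial $p$. Hence the lines remain disjoint. Scaling $q$ is symmetric.

Now translate to disjoint $q$-ranges and scale $p$. Then translate to disjoint $p$-ranges and scale $q$. Finally translate onto the images. This uses $1+3\cdot4+2\cdot2=17$ layers. ∎

## Appendix C. The random dynamics

We use the Hájek–Rényi–Chow inequality. For a square-integrable martingale $S$ with $S_0=0$, and positive nondecreasing numbers $t_n$, it states that
$$\mathrm P\Bigl(\sup_n|S_n|/t_n\ge r\Bigr)\le r^{-2}\sum_n t_n^{-2}\,\mathrm E|S_n-S_{n-1}|^2.$$
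It gives
$$\mathrm P\Bigl(\sup_{s\ge s_*}|M(s)|/s\ge r\Bigr)\le\frac2{r^2s_*}. \tag{8}$$
In particular, $\Delta(s)/s\to0$ almost surely. We also use the recursion
$$x(s+\varepsilon^2)-x(s)=\frac{\varepsilon^2\bigl(F(x(s))-x(s)\bigr)}{s+\varepsilon^2}+\frac{M(s+\varepsilon^2)-M(s)}{s+\varepsilon^2}. \tag{9}$$
The noise terms in (9) after time $s$ have total variance at most $1/s$, so their sum converges. On the ramp, $F_1-x_1\le-1$. Hence *the process leaves the ramp almost surely*.

**Proof of Lemma 3.** Choose an integer $K_0$ such that
$$-\ell_C^+(x)\le(K_0-2)\,\ell_C^+(b_C)$$
for all cells $C$ and all $x\in C$. Put $K_1=K_0^{19}$ and write $\Delta=\Delta(s)$. The implied constants below depend only on the cells and their targets.

Let $x(s)\in C$. Let $u_1$ be the first time at which $x$ lies outside $C$ and its predecessors, or $K_0s$ if that comes earlier.

Before $u_1$, the form $\ell_C^-$ is at least a constant $c_1>0$ at the current target. By (5),
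$$\ell_C^-(Y(u))\ge c_1(u-s)-O(\Delta).$$
Predecessors lie in $\{\ell_C^-\le0\}$, so they are visited only while $u-s=O(\Delta)$. Therefore, for $s\le u\le u_1$,
$$Y(u)=Y(s)+(u-s)V_C+O(\Delta),\qquad\operatorname{dist}(x(u),C)=O(\Delta/s). \tag{10}$$

Put $\vartheta=-\ell_C^+(Y(s))/\ell_C^+(V_C)$, so that $\vartheta\le(K_0-2)s$. The second estimate in (10) gives $\ell_C^+(Y(u))\le O(\Delta)$. The first then gives $u-s\le\vartheta+O(\Delta)$. For small $\eta$, it follows that $u_1<K_0s$.

Cells disjoint from $C$ are at positive distance from it. So is any part of the ramp that is not a predecessor of $C$. Hence, for small $\eta$, the point $x(u_1)$ lies in a trap or a successor. In the latter case $\ell_C^+(Y(u_1))\ge0$, so
$$u_1-s=\vartheta+O(\Delta),\qquad Y(u_1)=\pi_CY(s)+O(\Delta).$$
Repeating this argument at most $19$ times proves the statements about the ideal line.

In a first cell, write $Y(s)=R\,(y,z,1)$ in the original coordinates. The first projection deletes $z$. The composition of the projections along the tube therefore sends $Y(s)$ to $KR\,(f(y),0,1)$. This holds for $y\in\Omega_i$ by construction, and for nearby $y$ by linearity. By (3), $R$ is comparable to $s$, and $T$ is at least $Ks/2$ at this endpoint. Both parts of (7) follow for small $\eta$. ∎

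**Proof of Lemma 4.** By (6), with probability at least $1-2B/\lambda^2$ we have $\Delta(s_j)\le2^j\lambda\sqrt{s_j}$ for every lap that starts. On this event we prove by induction that
$$s_j\ge(K/3)^js_0,\qquad\mu(y_j)\ge\kappa^j\mu(y_0).$$
Since $\sqrt{K/3}=4/\kappa$, the first inequality gives
$$\frac{\Delta(s_j)}{s_j}\le\Bigl(\frac\kappa2\Bigr)^j\frac\lambda{\sqrt{s_0}}\le\Bigl(\frac\kappa2\Bigr)^j\frac{\mu(y_0)}{B_1}.$$
For large $B_1$, Lemma 3 therefore applies and the lap ends. Suppose it does not end in a trap.

Both local coordinates of $f(y_j)$ have absolute value at least $2\kappa^{j+1}\mu(y_0)$. By (7), the point $y_{j+1}$ is on the same sheet, with relative errors at most
$$\eta_j=\frac{2^{-j}B}{2\kappa B_1}.$$
If $B_1\ge20B/\kappa$, these sum to at most $1/20$. This and (7) give both inequalities for $j+1$. ∎

**Proof of Lemma 5.** Increase $s_*$ so that $(C_0+2)/s_*\le\rho/4$, and so that the bound (8) with $r=\rho/4$ is below $\delta/3$. Choose $A$ with $16/A^2<\delta/3$. Choose $\bar s\in(0,1]$ such that, for all $0<s\le\bar s$,
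$$C_0\sqrt s\le A/2,\qquad s\exp\!\Bigl(\frac A{4C_0\sqrt s}\Bigr)\ge s_*.$$

Consider Brownian motion of variance $3/16$. By the law of the iterated logarithm at zero, there is an $\underline s>0$ such that it exceeds $2A\sqrt s$ somewhere in $(\underline s,\bar s)$ with probability greater than $1-\delta/3$. Fix $L\ge A/\sqrt{\underline s}$, and let $\varepsilon\to0$.

The increments of the first coordinate $M_1$ are bounded by $2\varepsilon$. Their conditional variances are $\varepsilon^2(3/16+O(\varepsilon))$, uniformly. By the martingale invariance principle [15, Chapter 4], these two facts imply that $M_1$ converges in law to that Brownian motion on compact intervals.

By (4) and (5),
$$s\,x_1(s)\ge M_1(s)-C_0s-2\varepsilon.$$
So for small $\varepsilon$, with probability greater than $1-\delta/3$, there is a first time $\sigma\in[\underline s,\bar s]$ at which $x_1(\sigma)\ge a:=A/\sqrt\sigma$. Note that $a\le L$. Let $\tau$ be the next time at which $x_1<0$. It is almost surely finite.

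By Doob's inequality, the partial sums of the noise in (9) after $\sigma$ stay below $a/4$ in norm with probability at least $1-16/A^2$. For small $\varepsilon$, each step of $x$ is also below $a/4$.

After its last visit to $[a,\infty)$ before $\tau$, the coordinate $x_1$ must then fall from at least $3a/4$ to below zero. The noise accounts for at most $a/2$ of this fall. During the fall, $F_1-x_1\ge-C_0$ by (4). Hence $C_0\log(\tau/\sigma)\ge a/4$, and so $\tau\ge s_*$.

Finally, $F_2$ and $F_3$ vanish between $\sigma$ and $\tau$. Outside the event in (8),
$$|(x_2,x_3)(\tau)|\le\frac{2+C_0+|M(\tau)|}{\tau}\le\frac\rho2,\qquad|x_1(\tau)|\le\frac{2\varepsilon}\tau\le\frac\rho2.$$
The three exceptional events have total probability less than $\delta$. ∎

**Proof of Theorem 2.** For the first assertion, take $n_0=0$ and $L=1$. There are at most $3m+2$ tubes, so the number of planes is bounded in terms of $m$. Theorem 1 then bounds the number of types. Steps 1–4 below hold for any $n_0$ and $L$.

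*Step 1: capture by a trap.* Write a trap as $\{\ell_1>0,\dots,\ell_n>0\}$. While $x$ stays in it, the increments of $Y$ are independent and identically distributed. Each $\ell_i(Y)$ has positive drift, because the target lies in the trap.

By the strong law, there is an $h_0$ such that, with probability at least $1/2$, none of these random walks ever falls $h_0$ below its starting value. There is also a finite sequence of actions that raises every $\ell_i(Y)$ by more than $h_0$. Each action always has probability at least $1/8$.

Hence, from any state in a trap, with probability bounded below the process eventually stays in that trap and converges to its target. By Theorem 1(4), that target corresponds to a classical attractor.

*Step 2: proof of (1).* We claim that, from every state at a sufficiently late time, the probability of entering a trap or executing an infinite orbit is bounded below.

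The ramp is left almost surely, so we may start in a cell. Call a state *central* if it lies in a first cell and $1/3\le Z/R\le2/3$. Apply Lemma 3 and (6) to two consecutive laps. With probability tending to one, the process enters a trap or crosses a first cell from $Z/R$ near $0$ to $Z/R=1$. In the latter case it visits a central state, since its steps tend to zero.

Central states are at positive distance from the other cells and from the ramp. Start from one at time $s$, and run $\lfloor c_2s\rfloor$ turns, where $c_2>0$ is too small to reach those sets. Until a trap is entered, the increments of $Y$ agree with an independent, identically distributed sequence.

Let $\phi_1=P$ and $\phi_2=Q-10jR$, where $j$ indexes the current sheet. The local coordinates of the reading are $\phi_1/R$ and $\phi_2/R$. Both forms vanish at the velocity of the cell, so their increments are centred. The four possible increments of $Y$ span $\mathbb R^4$ and all have positive probability. The covariance matrix of the increments of $(\phi_1,\phi_2)$ is therefore nonsingular.

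Fix any $A$. By the central limit theorem, each of the four sign patterns of displacements exceeding $A\sqrt s$ has probability bounded below for large $s$. Use the pattern that moves both forms away from zero.

Fix $\lambda\ge1$ with $B_1/\lambda^2\le1/2$, and then take $A$ large. Since $R$ is comparable to $s$, with probability bounded below the process enters a trap or reaches a time $s_0$ with $\mu(y_0)\sqrt{s_0}\ge B_1\lambda$. Lemmas 4 and 1(3) now prove the claim.

Let $\mathcal E$ be the event that $W$ converges to a classical attractor or executes an infinite orbit. The claim, Step 1 and the strong Markov property bound $\mathrm P(\mathcal E\mid\mathcal F_s)$ away from zero for all large $s$. By Lévy's zero–one law, $\mathrm P(\mathcal E)=1$.

An executing path visits first cells and third cells infinitely often. These form disjoint compact sets, so the path does not converge.

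*Step 3: proof of (2).* Consider the compact set
$$\Sigma=\{y\in\Omega:\ f(y)\in\Omega,\ \ y\in f(\Omega)\cup\{y^\circ\}\}.$$
For $y\in\Sigma$, the projected broken line from $(y,0,1)$ lies in the interior of the union of the cells. Indeed, every piece was enlarged, and at every wall on this line, including its two ends, there is a cell on each side.

By compactness and Lemma 3, there is a computable $\rho_0>0$ with the following property. A lap from a first cell avoids the traps whenever its reading is within $\rho_0$ of $\Sigma$ and $\Delta(s)\le\rho_0s$.

Suppose the orbit of $n$ is infinite. Let $y^*=(16^{-n},\tau)$ on sheet $*$, with $\tau$ interior to $\chi_\circ(J)$. If $n=n_0$, we may instead take $y^*=y^\circ$. In both cases $y^*\in\Sigma$, and all nearby points are codes of $n$.

Given $\delta'>0$, choose $\lambda\ge1$ with $B_1/\lambda^2\le\delta'$. If $y_0$ is close to $y^*$ and $s_0$ is large, Lemma 4 applies. On its event, Lemma 1(2) gives $f(y_j)\in\Sigma$, and (7) gives
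$$|y_{j+1}-f(y_j)|\le B\lambda/\sqrt{s_0}\le\rho_0.$$
By induction, no lap ends in a trap. Thus *the orbit is executed with conditional probability at least $1-\delta'$*.

Every finite sequence of actions has positive probability, and the empirical frequencies become dense in $\mathcal D$. Such a pair $(y_0,s_0)$ therefore occurs with positive probability.

*Step 4: proof of (3).* One word acts on the mantissas by $(\sigma,\tau)\mapsto(\psi(\sigma),\chi_r(\tau))$. This map contracts distances by a factor of at least $6$ and sends $I^2$ into itself.

A cycle of $g$ therefore gives exactly one periodic orbit of $f$ that follows it. This orbit lies in $\Sigma$. Its broken lines form a crossing cycle, which is stable because the return map is a contraction. Different cycles of $g$ give different exponents, and hence different crossing cycles.

Suppose $W$ executes an orbit that ends in this cycle. The relative errors tend to zero and the words have bounded length. By contraction, the readings converge to the periodic orbit of $f$. Since $\Delta(s)/s\to0$, Lemma 3 identifies the limit set with the crossing cycle.

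Conversely, consider any crossing cycle. It avoids the ramp, where $x_1$ strictly decreases. It also avoids the closure of every trap. Indeed, from a point of that closure, the straight motion towards the target of the trap is a solution, and solutions through a point of the cycle are unique.

The cycle therefore passes forwards through whole tubes. It does not use the feed, which can be entered only from the ramp. Its readings form a periodic run without errors. If this run repeats $\mathsf D$ or some $\mathsf M_r$, the return map has an eigenvalue of at least $16$, and the cycle is unstable. Otherwise, by Lemma 1(3), it follows a cycle of $g$, and it is the crossing cycle already found.

*Step 5: proof of (4).* The feed segment lies in the interior of the union of the ramp and the cells, and it ends at the reading $y^\circ$. By Lemma 3, (6) and Step 3, one can compute $\rho$ and $s_*$ with the following property. From any state with $x_1<0$ and $|x|\le\rho$ at a time $s\ge s_*$, the orbit of $n_0$, if infinite, is executed with probability at least $1-\delta/2$.

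These constants do not depend on $L$ or $\varepsilon$. Computing them does not require knowing whether the orbit is infinite.

By Lemma 5, for suitable $L$ and $\varepsilon$ such a state is reached with probability greater than $1-\delta/2$, whatever the first action. The same then holds within some finite horizon. Finite-horizon probabilities can be computed exactly. A search over $L$, $\varepsilon$ and the horizon therefore terminates and produces the required game. ∎

## Appendix D. Decision problems

**Proof of Theorem 3.** We use two classical facts [16]. Whether a Turing machine halts on every input is $\Pi^0_2$-complete. Among machines that ignore their input, no decidable set contains all accepting machines and no rejecting machine.

*Step 1: a register program.* Fix a universal register machine $U$ [10]. Started with an index $e$ and an input in two registers, and zero elsewhere, it imitates machine $e$. Add four registers, called input, budget, timer and scratch. The program $\mathcal P_e$ is as follows.

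1. Clear the timer, the scratch register and the registers of $U$. Add $1$ to the budget.
2. Copy the budget to the timer and the input to $U$, restoring each source through the scratch register. Add $e$ to the index register of $U$ in a single instruction.
3. Run $U$. Before each instruction, go to 1 if the timer is zero, and otherwise decrement the timer.
4. If $U$ accepts, stop. If it rejects, clear all registers and go to 1.

Each inner loop decrements a register that it never increments. So from *every* configuration, the program either stops or reaches the start of line 1. From there it simulates machine $e$ on the stored input with increasing time budgets.

*Step 2: its Collatz-type map.* Number the elementary instructions $0,\dots,\nu-1$. Store the registers as the exponents of fixed primes $\pi_1,\dots,\pi_u$ in a positive integer $N$; any other factors of $N$ play no role. Encode instruction $l$ and contents $N$ by $n=\nu(N-1)+l$, and put $m=\nu\prod_i\pi_i$.

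The residue of $n$ modulo $m$ determines the instruction and all zero tests. Each instruction other than stopping multiplies $N$ by $1$, by a power of some $\pi_i$, or, when permitted, by $1/\pi_i$. The transition is thus a Collatz-type map $g_e$, with $a_r\ge1$ and $\beta_r\ge0$.

Its modulus does not depend on $e$. Theorem 2 therefore supplies the bound $n^*$.

*Step 3: lower bounds.* Suppose machine $e$ never rejects. All orbits of $g_e$ are finite exactly when the machine accepts every input. By Theorem 2(1)–(2), this is equivalent to almost sure convergence, and also to almost sure convergence to a classical attractor. Both properties are therefore $\Pi^0_2$-hard.

Now suppose machine $e$ ignores its input. Let $n_0$ encode the start of line 1 with $N=1$.

- If the machine accepts, all orbits are finite, and the game is in class (A).
- If it rejects, $n_0$ is periodic, and a stable crossing cycle exists. The game of Theorem 2(4) is in class (B).
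- If it runs forever, the orbit of $n_0$ is infinite. The game of Theorem 2(4) converges with probability at most $\delta$.

The first two cases prove the statements about cycles and about separating (A) from (B). In all three cases, the game of Theorem 2(4) satisfies the promise, and it converges almost surely exactly when the machine accepts. This proves the promise version.

*Step 4: membership in $\Pi^0_2$.* Given an affine game, compute its classical attractors. Compute a rational $r>0$ such that the closed $2r$-ball about each of them lies in its region. Let $p_t$ be the probability that $W(t)$ is within $r$ of one of them. This number is exactly computable.

Let $p$ be the probability of convergence to a classical attractor. Clearly $\liminf_t p_t\ge p$.

Suppose $|W(t)-b_j|\le r$. Until the process leaves the $2r$-ball, $t'(W(t')-b_j)$ is a martingale in $t'\ge t$ whose increments have second moment at most one. By the Hájek–Rényi–Chow inequality, the process stays in the ball with probability at least $1-1/(r^2t)$. On that event it converges to $b_j$ almost surely, by the strong law. Hence
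$$p=\sup_t\Bigl(p_t-\frac1{r^2t}\Bigr).$$
So $p=1$ if and only if, for every $i\ge1$, some $t$ satisfies $p_t-1/(r^2t)>1-1/i$. This is a $\Pi^0_2$ condition. ∎

**Proof of Theorem 4.** With at most two actions, local uniqueness rules out crossing cycles. Suppose $k=3$. By uniqueness, a crossing cycle is a simple closed polygon. Call a point where its target changes a *corner*.

The border lines form an arrangement with finitely many vertices and open edges. Suppose the polygon has a corner on an open edge. The two adjacent targets then lie strictly on the same side of the line of that edge. Every meeting of the polygon with the edge is therefore a transversal crossing in one fixed direction.

By the Jordan curve theorem, successive crossings along the edge have opposite directions. So there is only one crossing. Each vertex is also visited at most once. The number of corners is thus at most the number of edges plus the number of vertices.

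For a bounded number of corners, the conditions in Definition 1 form a first-order formula over the reals with coefficients in $\mathbb Q(\sqrt2)$:

- each side points towards, and stops short of, one of the finitely many targets;
- near each interior point of a side, $b$ equals that target off $\mathcal H$;
- the crossing condition holds at each corner.

The return map is a composition of central projections between lines, so stability is a semialgebraic condition too. The first-order theory of the reals is decidable [17], which gives the required algorithm. ∎
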